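# A Sharp Ensemble-Size Law for Filtering Without Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble filter that uses neither localization nor additive noise can only recombine its forecast members. Such a filter is widely expected to need more members than the dynamics has unstable directions. We show that nonlinear models obey a different law. For the Lorenz–96 model with an even number $n$ of sites, the smallest long-time, worst-case amplification of small observation errors attainable with $N$ members is $\exp(\Theta(n/N^2))$ for $3\le N\lesssim\sqrt n$. Thus three members suffice for finite amplification, and order $\sqrt n$ members are necessary and sufficient for amplification independent of $n$. The lower bound holds for arbitrary weights and every polynomial model with extensive entropy. The upper bound uses the curvature of the model to replace directions removed by the analysis. The same mechanism gives an explicit three-member filter, using only its own forecasts, that tracks almost every dissipative quadratic system from frequent observations. For a chaotic lattice with Gaussian noise, we locate the transition between no skill and accurate tracking at $N\asymp\sqrt{n/\log(1/\sigma)}$.

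## 1. Introduction

### 1.1. Small Ensembles Without Localization

An analysis that recombines $N$ forecasts can move the state in at most $N-1$ directions. Localization removes this restriction, but it requires a prescribed spatial structure and need not preserve linear constraints of the model.

Spence, Butler, and Dawson [1] propose a better recombination as an alternative. Their filter, QPCA-EnDCF, corrects only $\kappa$ principal components of the observation mismatch. With ten members it is the most accurate of five unlocalized filters on Lorenz–96. Its error of $3.76$ nevertheless exceeds the error $3.64$ of the climatological mean, and its long-time nonlinear stability is left open. This raises the question studied here: how well can the best possible recombination rule perform?

For a linear model $A$, the anomalies at time $k$ lie in the image under $A^k$ of their initial span, whatever weights are used. Hence $N-1$ must be at least the unstable dimension.

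QPCA-EnDCF shows where this reasoning stops. Its analysis sets the spread to zero in the corrected directions, so under an observable linear model its ensemble would shrink to a point in finitely many cycles. This does not happen in the experiments of [1], where the nonlinear forecast can rebuild the missing directions. We determine how much can be gained from this effect.

### 1.2. Ensemble-Size Requirements and a Control Perspective

The unstable-dimension threshold is well documented for ensemble Kalman methods [2–4], and Hotta and Ota [5] bound the information these methods extract in one analysis. Existing accuracy theorems use ensembles at least this large. They cover hyperbolic dynamics [6], dissipative models with additive inflation [7], and linear models [8]. Smaller ensembles are justified by localization [8] or, in optimization, by injected noise [9].

Nonlinearity has mainly been regarded as a reason to enlarge the ensemble [2]. The closest earlier idea is that of Palatella and Trevisan [10], who add quadratic interactions of Lyapunov vectors to the basis of a reduced Kalman filter. We know of no earlier bound that covers all choices of weights under nonlinear cycling.

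We treat the weights as controls. Producing new directions from a quadratic term is a method of geometric control [11]. A filter for a componentwise model is also a neural network of width $N$ with $n$ inputs, and interpolation by such networks has a square-root threshold [12]. Our use of finite differences as registers follows the idea of [13].

Our lower bounds combine sign-pattern counting [14] with entropy arguments from estimation under data-rate constraints [15] and with the information inequality used in [16]. The contraction argument for three members is of randomized Kaczmarz type [17].

### 1.3. Main Contributions

Theorem 3.1 gives an explicit three-member filter that is accurate uniformly in time, however many unstable directions the system has. Theorem 3.2 treats a fixed cycle length and arbitrary observations. For generic polynomial models and for Lorenz–96, it shows that $N\ge3$ members can reproduce any bounded estimator with a delay of $O(1+n/N^2)$ cycles.

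Theorem 4.1 is the converse for arbitrary weights. Theorem 5.1 combines the two into the sharp law for the discretized Lorenz–96 model of [1]. Theorem 5.2 treats fixed Gaussian noise and separates the effects of rank deficiency in state space and in observation space.

### 1.4. Outline

Section 2 defines the class of filters. Sections 3 and 4 state the upper and lower bounds, Section 5 applies them, and Section 6 discusses their scope. The appendices contain the proofs.

## 2. Ensemble Transform Framework

### 2.1. Model, Observations, and Weights

The true state and the observations satisfy

$$x^\dagger_{k+1}=\mathcal M(x^\dagger_k)\in\mathbb R^n,\qquad z_k=x_k^\dagger+\eta_k .$$

Our lower bounds hold a fortiori when only some components are observed. We write $|\cdot|$ for the Euclidean norm, $\mathcal M^j$ for iterates, primes for derivatives, and $\mathcal M_N$ for columnwise application of $\mathcal M$.

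**Definition 2.1 (Transform filter).** An $N$-member transform filter starts from $X_0\in\mathbb R^{n\times N}$ and iterates

$$X_k^*=X_kW_k,\qquad \mathbf 1^\top W_k=\mathbf 1^\top,\qquad X_{k+1}=\mathcal M_N(X_k^*).$$

The matrix $W_k$ is any Borel function of $X_0,z_0,\dots,z_k$ and, for a randomized filter, a seed. The seed and $X_0$ are independent of the truth and the noise. The estimate is the analysis mean $\bar x_k^*$.

This is the class of linear ensemble transform filters [18], with unrestricted memory. It contains the unlocalized stochastic EnKF, the ETKF, particle filters with resampling, and QPCA-EnDCF. It also contains their windowed and multiplicatively inflated versions.

### 2.2. Long-Time Accuracy

Fix a compact set $\mathcal K\subset\mathbb R^n$, and let $L\ge1$ bound $\|\mathcal M'\|$ on $\mathcal K$.

**Definition 2.2 (Optimal error).** Let

$$\mathcal E_N(\sigma)=\inf\ \limsup_{k\to\infty}\ \sup\ |\bar x_k^*-x_k^\dagger| .$$

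The infimum is over deterministic $N$-member transform filters and their initial ensembles. The supremum is over trajectories with $x_0^\dagger,\dots,x_k^\dagger\in\mathcal K$ and errors with $|\eta_j|\le\sigma$.

## 3. Curvature as a Source of Ensemble Directions

Three collinear members do not generally stay collinear, since

$$\mathcal M(x+\varepsilon v)+\mathcal M(x-\varepsilon v)-2\mathcal M(x)=\varepsilon^2\mathcal M''(x)(v,v)+O(\varepsilon^3).$$

The left side belongs to the span of the forecast anomalies. Curvature therefore changes that span by an amount that does not vanish with the spread.

### 3.1. An Explicit Three-Member Filter

Let $\mathcal B$ be the space of symmetric bilinear maps $B$ on $\mathbb R^n$ with $\langle B(x,x),x\rangle=0$. In this subsection, $\mathcal M$ is the time-$\delta$ flow of

$$\dot x=B(x,x)-Ax+f,\qquad B\in\mathcal B,\quad A+A^\top\succ0 .$$

There is an $R_0$ such that all centered balls of radius at least $R_0$ are forward invariant. Given a radius $R$ and a noise level $\sigma$, each cycle has three stages.

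*Stage 1: Fitting the data.* Let $x^1$ be the first forecast member, and let $\Pi_k$ be the orthogonal projector onto the plane $S_k$ spanned by the anomalies. Set $m_k=x^1+\Pi_k(z_k-x^1)$. If $|m_k|>R$, reject this update and set $m_k=x^1$. For full observations, $\Pi_k$ is the pseudoinverse gain of [1].

*Stage 2: Flattening the ensemble.* Draw $v_k$ uniformly from the unit circle of $S_k$, and set $X_k^*=[m_k,\ m_k+\sigma v_k,\ m_k-\sigma v_k]$.

*Stage 3: Forecasting.* Apply $\mathcal M$ to the three members.

**Theorem 3.1 (Three members suffice).** *Let $n\ge3$. For almost every $B\in\mathcal B$ and all $A,f$ as above, there are $R,\delta_0,C$ with the following property. Suppose that $0<\delta\le\delta_0$, $0<\sigma\le1$, $|\eta_k|\le\sigma$, and $|x_0^\dagger|\le R_0$. Suppose that the initial members are not collinear and have norm at most $R$. Then the filter is almost surely well defined, and*

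$$\mathbb E|\bar x_k^*-x_k^\dagger|^2\le C\,(e^{-k/C}+\sigma^2)\qquad\text{for all }k .$$

The theorem covers arbitrarily small perturbations of Lorenz–96, whose equilibrium has a number of unstable directions proportional to $n$.

### 3.2. Larger Ensembles at a Fixed Cycle Length

With $r$ ensemble directions there are $r(r+1)/2$ quadratic interactions, and the analysis covariance selects a combination of them. For $V=[v_1,\dots,v_r]$ and a symmetric $r\times r$ matrix $\Gamma$, write

$$\mathcal M''(x)[V,\Gamma]=\sum_{a,b}\Gamma_{ab}\,\mathcal M''(x)(v_a,v_b).$$

**Definition 3.1 (Curvature condition).** Given $(x,V)$, set $x_j=\mathcal M^j(x)$, $V_j=(\mathcal M^j)'(x)V$, and

$$a_0=0,\qquad a_{j+1}=\mathcal M'(x_j)a_j+\mathcal M''(x_j)[V_j,\Gamma_j].\tag{1}$$

The pair $(x,V)$ is *regular* if the linear map $(\Gamma_0,\dots,\Gamma_{\tau-1})\mapsto a_\tau$ is onto $\mathbb R^n$. The model satisfies $\mathsf C(r,\tau)$ if it is real analytic, $\det\mathcal M'\not\equiv0$, and at least one pair is regular.

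**Theorem 3.2 (Reproduction of an estimator).** *Assume $\mathsf C(r,\tau)$, and let $N\ge2r+1$ and $\theta>0$. Let $\hat x_k$ be any estimator with values in a bounded set, computed from observations of any kind up to time $k$.*

*For almost every $X_0$ there is a deterministic transform filter, with weights taken from a finite list of matrices, that has the following property. For all data and all $k\ge\tau$, every analysis member is within $\theta$ of*

$$\mathcal M^{\ell}(\hat x_{k-\ell}),\qquad \ell=\tau+(k\bmod\tau).$$

*In particular, $\mathcal E_N(\sigma)\le2L^{2\tau}\sigma$ for all sufficiently small $\sigma$.*

We verify the condition for two specific models. The *logistic lattice* applies $x\mapsto2x^2-1$ to each component. The *Lorenz–96 map* is, as in [1], ten classical fourth-order Runge–Kutta steps of size $0.01$ for

$$\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+8,\qquad i\in\mathbb Z/n\mathbb Z .$$

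**Lemma 3.1 (Verification of the curvature condition).** *Let $r\ge1$.*

*(i) The logistic lattice satisfies $\mathsf C(r,\lceil 2n/(r(r+1))\rceil)$. So does almost every polynomial map of degree at most $d$, for each $d\ge2$.*

*(ii) For even $n\ge4$, the Lorenz–96 map satisfies $\mathsf C(r,\tau)$ for some $\tau\le C(1+n/r^2)$, where $C$ is absolute.*

## 4. Limits for Arbitrary Weights

A transform filter chooses at most $N^2$ numbers per cycle. The next theorem shows that this limits its accuracy, even if the weights are unbounded and depend discontinuously on the data.

**Theorem 4.1 (Entropy lower bound).** *Let $\mathcal M$ be polynomial of degree at most $d\ge2$, and let $\gamma>0$. Assume one of the following.*

*(a) A compact forward-invariant subset of $\mathcal K$ has topological entropy at least $\gamma n$.*

*(b) A fixed point in the interior of $\mathcal K$ has an invertible normal Jacobian whose eigenvalues satisfy $\sum_i\log^+|\alpha_i|\ge\gamma n$.*

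*There is $c=c(\gamma,d,L)>0$ such that, if $N^2\le cn$, then*

$$\mathcal E_N(\sigma)\ge\sigma e^{cn/N^2}\qquad\text{for all sufficiently small }\sigma .$$

## 5. Sharp Laws for Two Chaotic Lattices

### 5.1. Lorenz–96 at Small Noise

**Theorem 5.1 (Ensemble-size law).** *Let $\mathcal M$ be the Lorenz–96 map and $\mathcal K=[-R,R]^n$ with $R>8$. There are $c,C>0$, depending only on $R$, such that the following holds for every even $n\ge4$, every $N\ge3$, and all $\sigma\le\sigma_0(n,N,R)$:*

$$\mathcal E_N(\sigma)\le\sigma e^{C(1+n/N^2)},\qquad\text{and}\qquad \mathcal E_N(\sigma)\ge\sigma e^{cn/N^2}\ \text{ if }N^2\le cn .$$

*Proof.* Each component of $\mathcal M$ is a fixed polynomial in a bounded number of neighboring components. Hence the degree is bounded independently of $n$. So are the absolute row and column sums of $\mathcal M'$ on $\mathcal K$, and therefore so is $L$.

The upper bound follows from Theorem 3.2 and Lemma 3.1 with $r=\lfloor(N-1)/2\rfloor\ge N/4$. Appendix C.2 verifies hypothesis (b) of Theorem 4.1 with $\gamma=1/40$ for $n\ge12$. Smaller $n$ are excluded by decreasing $c$. ∎

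The upper bound holds for every member, and not only for the mean. In that sense three members are the minimum (Remark D.1).

### 5.2. Skill at a Fixed Noise Level

Consider the logistic lattice with independent initial components $\cos\vartheta_i$, where each $\vartheta_i$ is uniform on $[0,2\pi)$. Let the errors $\eta_k\sim\mathcal N(0,\sigma^2I)$ be independent, with $\sigma\le1/2$. Put

$$\mathrm{MSE}_k=\frac1n\,\mathbb E|\bar x_k^*-x_k^\dagger|^2,\qquad \underline{\mathrm{MSE}}=\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathrm{MSE}_k,\qquad \chi=\frac{N^2\log(1/\sigma)}{n}.$$

The climatological mean has mean-squared error $1/2$.

**Theorem 5.2 (Transition in skill).** *There is an absolute constant $C$ such that the following statements hold.*

*(i) Every transform filter, randomized or not, has $\underline{\mathrm{MSE}}\ge\frac12-C\sqrt\chi$.*

*(ii) If $N\ge3$, some transform filter has $\limsup_k\mathrm{MSE}_k\le C\sigma^{2-C/\chi}$.*

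*(iii) Suppose that a filter reads each $z_k$ only through $\kappa$ orthonormal linear functionals, chosen from its seed and its earlier readings. Then*

$$\underline{\mathrm{MSE}}\ge\frac12-\frac\kappa n\log\Big(1+\frac n{\kappa\sigma^2}\Big).$$

Part (iii) is a standard data-rate bound, included for comparison. It applies to the EnKF and ETKF with $\kappa=N-1$, and to QPCA-EnDCF with one observation time per window.

Fix a small $\sigma$ and let $\sqrt n\ll N\ll n$. These filters then have asymptotically no skill, while another rule for recombining the same number of members has mean-squared error $O(\sigma^2)$. Their failure in this range is caused by the projection of the data.

## 6. Conclusions

For the nonlinear models considered here, confining the analysis to the ensemble span costs a factor $\exp(\Theta(n/N^2))$. The unstable dimension is therefore not a limit on transform filters as a class. The limit at a fixed cycle length is of order $\sqrt n$, and no spectral truncation, multiplicative inflation, or learned weighting can remove it.

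The two upper bounds have different limitations. The filter of Theorem 3.1 uses three model runs per cycle and no derivatives. It needs full and frequent observations, and the theorem does not cover the unperturbed Lorenz–96 nonlinearity.

The filter of Theorem 3.2 has neither restriction. However, its weights are computed from model derivatives and an auxiliary estimator, and they may be very large. It establishes what is attainable in the ensemble span, without claiming a computational saving.

Both results assume a perfect deterministic model, and neither asserts calibration. The constants are too crude to predict errors at $n=40$. Whether the $\sqrt n$ scale can be reached with cheap and well-conditioned weights remains open.

## Appendix A. Accuracy of the Three-Member Filter

### A.1. Generation of Directions

For $B\in\mathcal B$ and a plane $S$ with basis $w_1,w_2$, define vector-valued polynomials in the variables $s_1,s_2,t_0,t_1,\dots$ by

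$$p_0=s_1w_1+s_2w_2,\qquad p_{j+1}=p_j+t_jB(p_j,p_j).$$

Let $E_j$ be the span of all values of $p_j$. These spaces increase with $j$. Call $B$ *generating* if, for every plane $S$, some $E_j$ equals $\mathbb R^n$.

We use Freiman's lemma [19]: a finite subset $\mathcal A$ of a real vector space that is not contained in a line satisfies $|\mathcal A+\mathcal A|\ge3|\mathcal A|-3$.

**Lemma A.1.** *Almost every $B\in\mathcal B$ is generating.*

*Proof.* If $B$ is not generating, there are $S$ and $j$ with $E_j=E_{j+1}=E$ and $2\le q:=\dim E<n$. For fixed $j$ and $q$, such triples $(B,S,E)$ form a semialgebraic set. It suffices to show that its dimension is less than $\dim\mathcal B$.

Fix $S\subset E$. Split the restriction of $B$ to $E\times E$ into its components $B_E$ in $E$ and $B_\perp$ in $E^\perp$. For a triple as above, $B(p_i,p_i)\in E$ for all $i\le j$. Hence $p_j$ is determined by $B_E$, and $B_\perp$ vanishes on

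$$Q=\operatorname{span}\{\text{values of }p_j\otimes p_j\}\subset\operatorname{Sym}^2E .$$

We claim that $\dim Q\ge3q-3$. The polynomials $\langle\xi,p_j\rangle$, $\xi\in E$, form a space of dimension $q$. Their pairwise products span a space of dimension $\dim Q$.

Order monomials first by total degree in $t$ and then lexicographically. The exponents of the lowest monomials of the nonzero $\langle\xi,p_j\rangle$ form a set $\mathcal A$ with $q$ elements. Lowest monomials multiply, so $\dim Q\ge|\mathcal A+\mathcal A|$.

Since $p_j=p_0$ at $t=0$, the set $\mathcal A$ contains the exponents of $s_1$ and $s_2$, and its other elements have positive degree in $t$. For $q\ge3$ it is therefore not collinear, and Freiman's lemma proves the claim. For $q=2$ we have $|\mathcal A+\mathcal A|=3$.

With $B_E$ fixed, $B_\perp$ can be changed by any symmetric bilinear $G:E\times E\to E^\perp$. To do so, add to $B$ the energy-conserving quadratic map

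$$w+y\mapsto G(w,w)-G(w,\cdot)^\top y,\qquad w\in E,\ y\in E^\perp .$$

Thus, for fixed $(S,E)$, the admissible $B$ have codimension at least $(n-q)(3q-3)$. The pairs $(S,E)$ form a manifold of dimension $q(n-q)+2(q-2)$. The difference is $(n-q)(2q-3)-(2q-4)\ge1$. ∎

If $B$ is generating and $n\ge3$, then $v\wedge B(v,v)$ does not vanish identically on any plane $S$. Otherwise $E_j=S$ for all $j$.

**Lemma A.2 (Uniform excitation).** *Let $B$ be generating and $n\ge3$. There are $J\in\mathbb N$ and $c,\pi_0,\varepsilon_0\in(0,1)$ with the following property. Let $S_0$ be fixed, and let the random planes $S_j$ satisfy*

$$S_{j+1}=\operatorname{span}\{v_j+g_j,\ B(v_j,v_j)+g_j'\},\qquad|g_j|,|g_j'|\le\varepsilon_0,\tag{2}$$

*where, given the past, $v_j$ is uniform on the unit circle of $S_j$. Then, for every unit vector $\xi$,*

$$\mathbb P\Big(\max_{1\le j\le J}|\Pi_{S_j}\xi|\ge c\Big)\ge\pi_0 .$$

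*Proof.* Fix $(S_0,\xi)$, and choose $j\ge1$ with $\langle\xi,p_j\rangle\not\equiv0$. None of the polynomials $p_i\wedge B(p_i,p_i)$ vanishes identically, as is seen at $t=0$. Fix values of the variables at which $\langle\xi,p_j\rangle$ and these wedges, for $i<j$, are all nonzero.

Set $\bar S_0=S_0$ and $\bar S_{i+1}=\operatorname{span}\{p_i,B(p_i,p_i)\}$. Then $p_i\in\bar S_i$ and $\Pi_{\bar S_j}\xi\ne0$.

Consider any neighborhood of $\bar S_{i+1}$. The plane (2) lies in it when $\varepsilon_0$ is small and $v_i$ is close to $p_i/|p_i|$. The latter event has probability bounded below for all $S_i$ in a small neighborhood of $\bar S_i$. Backward induction on $i$ proves the assertion on a neighborhood of $(S_0,\xi)$. Compactness gives uniform constants. ∎

### A.2. Proof of Theorem 3.1

Let $B$ be generating, and take the constants of Lemma A.2. Choose $R>R_0+1$ so large that

$$1-\Big(\frac{R-R_0-1}{R+R_0}\Big)^2\le\frac{c^2}{16}.\tag{3}$$

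The points $m_k$ and $\mathcal M(m_k)$ remain in the ball of radius $R$. On the ball of radius $R+1$ we have $\mathcal M'=I+O(\delta)$ and $\mathcal M''=2\delta B+O(\delta^2)$. Hence, uniformly in $\sigma\le1$ and unit $v$,

$$\frac{\mathcal M(m+\sigma v)-\mathcal M(m-\sigma v)}{2\sigma}=v+O(\delta),$$

$$\frac{\mathcal M(m+\sigma v)+\mathcal M(m-\sigma v)-2\mathcal M(m)}{2\delta\sigma^2}=B(v,v)+O(\delta).$$

By compactness, the maximum of $|v\wedge B(v,v)|$ over the unit circle of a plane is bounded below uniformly over planes. For small $\delta$, the wedge of the two displayed vectors is therefore an analytic function on that circle that is not identically zero. Thus the forecast members are almost surely not collinear, and (2) holds.

Consider a block of $J$ cycles, relabeled to begin after $m_0$ is computed and before $v_0$ is drawn. Condition on the past. Put $e_j=m_j-x_j^\dagger$ and $e_j^f=\mathcal M(m_{j-1})-x_j^\dagger$. Let $P_j=\Pi_j$ if the update is accepted, and $P_j=0$ otherwise. Then

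$$e_j=(I-P_j)e_j^f+P_j\eta_j,\qquad|e_j^f-e_{j-1}|\le C\delta|e_{j-1}| .$$

Define $\tilde e_0=e_0$ and $\tilde e_j=(I-P_j)\tilde e_{j-1}$. By induction, for $j\le J$,

$$|e_j-\tilde e_j|,\ |e_j^f-\tilde e_{j-1}|\le\Delta:=C(\delta|e_0|+\sigma).$$

A rejection implies $|(I-\Pi_j)e_j^f|>R-R_0-1$, while $|e_j^f|\le R+R_0$. By (3), in all cases $|(\Pi_j-P_j)e_j^f|\le\frac c4|e_j^f|$.

With probability at least $\pi_0$, some $j\le J$ has $|\Pi_je_0|\ge c|e_0|$. For that $j$,

$$c|e_0|\le|e_0-\tilde e_{j-1}|+|P_j\tilde e_{j-1}|+|(\Pi_j-P_j)\tilde e_{j-1}|\le\sum_{i\le j}|P_i\tilde e_{i-1}|+\frac c4|e_0|+2\Delta .$$

If $\delta$ is small and $|e_0|\ge C'\sigma$, the sum is at least $c|e_0|/2$. Since $|\tilde e_J|^2=|e_0|^2-\sum_{i\le J}|P_i\tilde e_{i-1}|^2$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\tilde e_J|^2\le\Big(1-\frac{\pi_0c^2}{4J}\Big)|e_0|^2+(C'\sigma)^2 .$$

Remove the conditioning and apply Minkowski's inequality. For small $\delta$ this gives $\|e_J\|_{L^2}\le\varrho\|e_0\|_{L^2}+C\sigma$ with a fixed $\varrho<1$. Iterating over blocks, and using $|e_j|\le|e_0|+\Delta$ within each block, proves the theorem. ∎

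## Appendix B. Proof of Theorem 3.2

### B.1. One Window

The filter stores a triple $(x,V,a)$. Here $x$ is an affine combination of the forecast members. The vector $a$ and the columns of $V$ are combinations whose coefficients sum to zero. Initially $x=x^1$, $v_i=x^{i+1}-x^1$, and $a=0$.

Let $\Gamma=\sum_{i=1}^r\lambda_iu_iu_i^\top\ne0$ with orthonormal $u_i$, and let $\varepsilon>0$. Take as analysis members $x$ and the $2r$ points

$$x\pm\varepsilon Vu_i+\frac{\varepsilon^2\lambda_i}{2\|\Gamma\|_F^2}\,a .$$

Any further members are set equal to $x$. Denote the forecasts by $\tilde x$ and $\tilde x_i^\pm$, and store $\tilde x$ together with

$$\tilde V=\sum_i\frac{\tilde x_i^+-\tilde x_i^-}{2\varepsilon}u_i^\top,\qquad\tilde a=\sum_i\lambda_i\frac{\tilde x_i^++\tilde x_i^--2\tilde x}{\varepsilon^2}.$$

Then $\tilde x=\mathcal M(x)$, and Taylor's theorem gives

$$\tilde V=\mathcal M'(x)V+O(\varepsilon),\qquad\tilde a=\mathcal M'(x)a+\mathcal M''(x)[V,\Gamma]+O(\varepsilon).$$

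Thus $\tau$ such cycles reproduce (1) up to $O(\varepsilon)$. At the end of the window, replace $(x,V,a)$ by $(x+a,[a,v_1,\dots,v_{r-1}],0)$.

Call $(\Gamma_0,\dots,\Gamma_{\tau-1},\varepsilon)$, with fixed eigendecompositions, a *program*. Each matrix $W_k$ is determined by the current program, the preceding program, and the position in the window.

For a target $y\in\mathbb R^n$, define

$$G_y(x,V)=\Big(y,\ \big[\,y-\mathcal M^\tau(x),\ (\mathcal M^\tau)'(x)v_1,\dots,(\mathcal M^\tau)'(x)v_{r-1}\big]\Big).$$

Let $(x,V)$ be regular and $\rho>0$. Choose nonzero $\Gamma_j$ for which $a_\tau$ is close to $y-\mathcal M^\tau(x)$, and then choose $\varepsilon$ small. The resulting program has the following property.

**(P)** The pair at the end of the window is at distance less than $\rho$ from $G_y(x,V)$. The analysis members at step $j<\tau$ are at distance less than $\rho$ from $\mathcal M^j(x)$.

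For a fixed program and target, (P) is an open condition on $(x,V)$.

### B.2. Infinitely Many Windows

Regularity means that some minor of an analytic matrix is nonzero. Hence the regular pairs form an open set of full measure.

A smooth map that is a submersion almost everywhere pulls null sets back to null sets. Applied to $\mathcal M$, this shows that $(\mathcal M^\tau)'$ is invertible almost everywhere. At such points $(y,x,V)\mapsto G_y(x,V)$ is a submersion, because its derivative is block triangular with surjective diagonal blocks.

By induction on $m$, the pair $G_{y_m}\cdots G_{y_1}(s_0)$ is therefore regular for almost every $(s_0,y_1,\dots,y_m)$. Moreover, a composition of $r+1$ maps $G_y$ does not depend on its argument.

Let $\mathcal Z$ be the image under $\mathcal M^\tau$ of a compact set containing all values of the estimator. Choose $\theta'>0$ so that orbits starting within $2\theta'$ of a point of $\mathcal Z$ stay within $\theta/2$ of its orbit for $\tau$ steps. Take finite $\theta'$-nets $\mathcal Y_0,\dots,\mathcal Y_r\subset\mathbb R^n$ of $\mathcal Z$.

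Starting from the initial pair $s_0$, consider all sequences

$$s_j=G_{y_j}(s_{j-1}),\qquad y_j\in\mathcal Y_{j\bmod(r+1)} .$$

Each $s_j$ is obtained from $s_0$ using at most $r+1$ targets, taken from distinct nets. These pairs form a finite set $\mathcal S$. By Fubini's theorem, for almost every $X_0$ the nets can be chosen so that every pair in $\mathcal S$ is regular.

Let $\Lambda\ge1$ be a Lipschitz constant for the finitely many maps $G_y$ on the unit balls about the points of $\mathcal S$, and put $C_1=\sum_{i\le r}\Lambda^i$. Choose $\rho\le\theta/2$ so small that

- $C_1\rho\le\min(\theta',\Lambda^{-r-1})$, and
- the closed $C_1\rho$-neighborhood of $\mathcal S$ consists of regular pairs.

By compactness, finitely many programs provide (P) on this neighborhood for all targets.

At time $j\tau$, the filter selects $y_{j+1}$ from the appropriate net within $\theta'$ of $\mathcal M^\tau(\hat x_{j\tau})$. It then runs the first listed program that satisfies (P) for its actual pair $\tilde s_j$.

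We show by induction that $|\tilde s_j-s_j|\le C_1\rho$, so that such a program always exists. Apply the exact maps $G_{y_i}$ starting from $\tilde s_{\max(0,j-r-1)}$. This sequence stays within distance $1$ of the corresponding $s_i$, and it ends exactly at $s_j$. The actual sequence makes at most $r+1$ errors of size $\rho$ relative to these maps. Its final deviation is therefore at most $C_1\rho$.

The base point at time $(j+1)\tau$ is thus within $2\theta'$ of $\mathcal M^\tau(\hat x_{j\tau})$. Property (P) gives the assertion on the following window.

For the last statement, take $\hat x_k=z_k$, which is bounded on admissible data, and take $\theta=\sigma/2$. The error is at most $(L^{2\tau}+\frac12+o(1))\sigma$. ∎

## Appendix C. Proof of Lemma 3.1

### C.1. The Logistic Lattice and Generic Maps

Let $\varphi(x)=2x^2-1$, and let $w_i\in\mathbb R^r$ be the $i$th row of $V$. Since $\varphi''=4$ and $(\varphi^{j+1})'=4\varphi^j\,(\varphi^j)'$, the solution of (1) is

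$$(a_\tau)_i=\sum_{j<\tau}(\varphi^\tau)'(x_i)\,\frac{(\varphi^j)'(x_i)}{\varphi^j(x_i)}\ w_i^\top\Gamma_jw_i .$$

The orbit of $0$ is $0,-1,1,1,\dots$, so distinct iterates $\varphi^j$ have disjoint zero sets. Their logarithmic derivatives are therefore linearly independent.

The coefficients of the entries of the $\Gamma_j$ are thus $\tau r(r+1)/2$ linearly independent polynomials in $(x_i,w_i)$. If this number is at least $n$, their evaluation matrix at suitable $n$ points has rank $n$. This gives a regular pair.

At that pair, the relevant minor is a polynomial in the coefficients of $\mathcal M$. So is $\det\mathcal M'(\mathbf 1)$. Both are nonzero for the logistic lattice, and hence for almost every map of degree at most $d$.

### C.2. Lorenz–96 at Its Equilibrium

Take $x^\circ=8\cdot\mathbf 1$ and $h=0.01$. For $\zeta^n=1$, let $e_\zeta=(\zeta^i)_i$. The first derivative of the vector field at $x^\circ$ multiplies $e_\zeta$ by $\mu(\zeta)$. The second sends $(e_\zeta,e_\omega)$ to $b(\zeta,\omega)e_{\zeta\omega}$. Here

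$$\mu(\zeta)=8(\zeta-\zeta^{-2})-1,\qquad b(\zeta,\omega)=(\zeta-\zeta^{-2})\omega^{-1}+(\omega-\omega^{-2})\zeta^{-1}.$$

We regard these as functions on the whole unit circle, where $|h\mu|\le0.17$.

Let $\mathsf R(s)=\sum_{j\le4}s^j/j!$. On $|s|\le0.17$, write $\log\mathsf R(s)=s+\psi(s)$. Then $\psi(0)=0$ and $|\psi'(s)|=|s|^4/(24|\mathsf R(s)|)<10^{-4}$.

The matrix $A=\mathcal M'(x^\circ)$ is circulant, hence normal, with nonzero eigenvalues $\alpha(\zeta)=\mathsf R(h\mu(\zeta))^{10}$. If $\arg\zeta\in[\pi/3,\pi/2]$, then $\operatorname{Re}\mu\ge7$ and $\log|\alpha|>0.69$. Hence $\sum\log^+|\alpha|\ge0.69\lfloor n/12\rfloor\ge n/40$ for $n\ge12$.

Let $s_1,s_2,s_3$ be the values of $h\mu$ at $\zeta,\omega,\zeta\omega$, and put $\rho_i=\mathsf R(s_i)$. Differentiating the Runge–Kutta stages twice and using the chain rule gives $\mathcal M''(x^\circ)(e_\zeta,e_\omega)=\beta(\zeta,\omega)e_{\zeta\omega}$, where

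$$\beta=h\,b\,\mathsf S(s_1,s_2,s_3)\sum_{i=0}^9\rho_3^{9-i}(\rho_1\rho_2)^i .$$

Here $\mathsf S$ is the third component of one Runge–Kutta step of unit size, started at $(1,1,0)$, for

$$\dot y_1=s_1y_1,\qquad\dot y_2=s_2y_2,\qquad\dot y_3=s_3y_3+y_1y_2 .$$

The polynomial $\mathsf S$ has nonnegative coefficients and constant term $1$. The tableau has row sums at most $1$, so induction over the stages at $s_i=s\in(0,1)$ gives $y_1,y_2\le(1-s)^{-1}$ and $y_3\le(1-s)^{-3}$. Therefore $|\mathsf S-1|\le0.83^{-3}-1<1$, and $\mathsf S\ne0$.

Now take $\omega=-1$. The factor $b(\zeta,-1)=-\zeta^{-1}(\zeta^2-\zeta^{-1}+2)$ does not vanish on the circle, since that would require both $\zeta^2=-1$ and $\zeta=1$. Also,

$$\log(\rho_1\rho_2/\rho_3)=h(16\zeta-17)+\psi(s_1)+\psi(s_2)-\psi(s_3).\tag{4}$$

Its real part is negative, so the geometric sum in $\beta$ is nonzero. Thus $\beta(\zeta,-1)\ne0$.

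Put $g(\zeta,\omega)=\alpha(\zeta)\alpha(\omega)/\alpha(\zeta\omega)$. By (4), $\log g(\zeta,-1)$ equals $1.6\zeta$ plus a function with Lipschitz constant below $10^{-3}$ on the circle. It is injective, has nonzero derivative, and has an image of diameter less than $2\pi$. Hence $g(\cdot,-1)$ is an embedding of the circle.

Embeddings are stable under small $C^1$ perturbations. There is consequently an arc $I$ about $-1$, independent of $n$, such that

$$\beta(\cdot,\omega)\ \text{has no zeros and}\ g(\cdot,\omega)\ \text{is injective on the circle, for all }\omega\in I.\tag{5}$$

### C.3. Regular Pairs for Lorenz–96

The pair $(x^\circ,V)$ is regular exactly when the vectors

$$A^{-j-1}\mathcal M''(x^\circ)(A^jv_a,A^jv_b),\qquad j<\tau,$$

span. The minors are polynomial in $V$, so it suffices to find a complex $V$. On $(e_\zeta,e_\omega)$, the displayed expression equals

$$\frac{\beta(\zeta,\omega)}{\alpha(\zeta\omega)}\,g(\zeta,\omega)^j\,e_{\zeta\omega}.$$

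*The case $r=1$.* Take $\tau=n$ and $v_1=e_{-1}+\varepsilon\sum_{\zeta\ne-1}e_\zeta$, using that $n$ is even. In the Fourier basis, divide the row of $e_{-\zeta}$ by $2\varepsilon$ for each $\zeta\ne-1$. As $\varepsilon\to0$, the matrix tends to the Vandermonde matrix with nodes $g(\zeta,-1)$, up to nonzero row factors. It is invertible by (5).

*The case $r\ge2$.* The arc $I$ contains $\lceil c_0n\rceil$ consecutive $n$th roots of unity, for an absolute $c_0>0$. Put

$$r_1=\lfloor r/2\rfloor,\qquad r_2=\min(r_1,\lceil c_0n\rceil),\qquad\tau=\lceil n/(r_1r_2)\rceil\le C(1+n/r^2).$$

Choose consecutive roots $\omega_1,\dots,\omega_{r_2}\in I$. Divide the set $P=\{e^{2\pi \mathrm i r_2m/n}:0\le m<\lceil n/r_2\rceil\}$ into $r_1$ groups $P_a$ of size at most $\tau$. Let the columns of $V$ include the vectors $e_{\omega_b}$ and $\sum_{\zeta\in P_a}e_\zeta$.

For each $(a,b)$, property (5) and the Vandermonde determinant show that the span contains $e_{\zeta\omega_b}$ for every $\zeta\in P_a$. The products $\zeta\omega_b$ exhaust the $n$th roots of unity. ∎

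## Appendix D. Counting and Lower Bounds

### D.1. The Set of Attainable Paths

We use Warren's bound in the form given in [14]: $M\ge p$ real polynomials of degree at most $\Delta$ in $p$ variables take at most $(8e\Delta M/p)^p$ sign patterns in $\{-,0,+\}^M$.

Throughout this appendix, $\nu=N^2/n\le1$.

**Lemma D.1.** *Let $\mathcal M$ have degree at most $d\ge2$, and fix $X_k^*$. Let $\mathcal P\subset\mathbb R^{nT}$ be the set of paths $(\bar x_{k+1}^*,\dots,\bar x_{k+T}^*)$ attainable with arbitrary weights. For $\rho\le R$, the intersection of $\mathcal P$ with any ball of radius $R$ contains a $\rho$-net of size at most*

$$\big(610\,d^TR^2/(\nu\rho^2)\big)^{N^2T}.$$

*Proof.* Put $m=nT$ and $p=N^2T$. The path is a polynomial in the $p$ weights, of degree at most $1+d+\dots+d^{T-1}\le d^T$. Translate the ball to the origin. It suffices to bound the size of a $\rho$-separated subset.

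After a uniformly random rotation, a point $u$ of the ball satisfies $\mathbb E\sum_iu_i^4\le3R^4/m$. By Markov's inequality, there is a rotation for which at least half of the separated points satisfy $\sum_iu_i^4\le6R^4/m$.

Clip their coordinates to $[-t,t]$, where $t=3R^2/(\rho\sqrt m)$. Since $(|u_i|-t)_+\le u_i^2/(4t)$, clipping moves each such point by at most $\rho/\sqrt{24}$.

Subdivide $[-t,t]$ with mesh at most $\rho/(2\sqrt m)$, using at most $14R^2/\rho^2$ thresholds including the endpoints. Suppose that two of these points have the same sign pattern relative to all thresholds in all coordinates. Their distance is then at most $\rho/2+2\rho/\sqrt{24}<\rho$, so they coincide.

By Warren's bound, the separated set has at most $2(112e\,d^TmR^2/(p\rho^2))^p$ points. This implies the claim. ∎

### D.2. Proof of Theorem 4.1

Fix $K\ge1$ and $T\in\mathbb N$, and suppose that $\mathcal E_N(\sigma)<K\sigma$ along a sequence $\sigma\to0$. For each such $\sigma$, take a filter whose error is at most $K\sigma$ from some time $k_0$ onward.

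Let $k\ge k_0$. Let $\Omega$ be a set of trajectories that remain in $\mathcal K$ up to time $k+T$, and that are within $\sigma$ of a reference trajectory $x^\circ\in\Omega$ at times $0,\dots,k$. We claim that, for small $\sigma$, the set $\Omega$ splits into at most

$$H=\big(5490\,(dL^2)^T/\nu\big)^{N^2T}\,(17K\sqrt T)^n$$

classes, each of diameter at most $\sigma$ at times $k+1,\dots,k+T$.

Give every trajectory in $\Omega$ the data $z_j=x_j^\circ$ for $j\le k$, and exact data afterward. Then $X_k^*$ is the same for all of them. Put

$$u=\sigma^{-1}\big(x_{k+j}^\dagger-x_{k+j}^\circ\big)_{j=1}^T,\qquad E=\big\{\big((\mathcal M^j)'(x_k^\circ)\xi\big)_{j=1}^T:\xi\in\mathbb R^n\big\}.$$

For small $\sigma$, Taylor's theorem gives $\operatorname{dist}(u,E)\le1/4$ and $|u|\le2\sqrt TL^T$, uniformly in $k$ and $\Omega$. The path of analysis means, shifted and rescaled in the same way, is within $K\sqrt T$ of $u$.

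Apply Lemma D.1 with $R=3K\sqrt TL^T$ and $\rho=K\sqrt T$. The orthogonal projection of $u$ onto $E$ then lies in one of $(5490(dL^2)^T/\nu)^{N^2T}$ balls of radius $2K\sqrt T$.

Since $\dim E\le n$, each of these is covered by $(17K\sqrt T)^n$ balls of radius $1/4$. Two vectors $u$ that project into the same small ball differ by at most $1$. This proves the claim.

*Case (a).* Cover the invariant set by finitely many sets of diameter at most $\sigma$ at times $0,\dots,k_0$, and apply the claim repeatedly. The number of sets needed up to time $k_0+jT$ is $O(H^j)$. Letting $j\to\infty$ and then $\sigma\to0$ shows that the topological entropy is at most $T^{-1}\log H$.

*Case (b).* Let $x^\circ$ be the fixed point and $A$ its Jacobian. Let $U$ be the spectral subspace for eigenvalues of modulus greater than $1$. The local strong unstable manifold is tangent to $U$. Since $A$ is normal, backward iteration on this manifold decreases the distance to $x^\circ$ near that point.

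We may therefore take for $\Omega$ all trajectories on this manifold with $|x_k^\dagger-x^\circ|\le\sigma$. The projections onto $U$ of the last blocks of the vectors $u$ fill a set of volume $(1+o(1))|\det A|_U|^T$ times that of the unit ball of $U$. Each class projects into a unit ball. Letting $\sigma\to0$ gives $e^{\gamma nT}\le H$.

In both cases,

$$\gamma T\le\nu T\big[\log(5490/\nu)+T\log(dL^2)\big]+\log(17K\sqrt T).$$

Choose $T=\lfloor\gamma/(4\nu\log(dL^2))\rfloor$. If $\nu\le c$ and $c$ is small, then $\nu\log(5490/\nu)\le\gamma/4$. It follows that $17K\sqrt T\ge e^{\gamma T/2}$. This is false for $K=e^{c/\nu}$ when $c=c(\gamma,d,L)$ is small enough. ∎

**Remark D.1 (Two members).** Assume (b) with $\dim U\ge2$. Then no fixed $K$ allows two-member filters to keep both members eventually within $K\sigma$ of the truth for arbitrarily small $\sigma$.

To see this, use the same $\Omega$ and rescale about $x^\circ$ by $1/\sigma$. The members at time $k$ lie on a line $\mathcal L$ common to all of $\Omega$. Each forecast maps their difference $w$ to $Aw+O(\sigma|w|)$, and each analysis stays on the forecast line. Since $A$ is invertible and the rescaled members stay bounded, at time $k+T$ they are within $o(1)$ of $A^T\mathcal L$.

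The rescaled true states approximate the image under $A^T$ of the unit ball of $U$. For large $T$ this contains a two-dimensional disc of radius $K+1$, which is not within distance $K+o(1)$ of a line.

### D.3. Proof of Theorem 5.2

Fix $k$ and $T$. Let $u\in\mathbb R^m$, $m=nT$, be the true path at times $k+1,\dots,k+T$, and let $\hat u$ be the path of analysis means. Then $|u|\le\sqrt m$ and $\mathbb E|u|^2=m/2$.

Given all later values at its site, each coordinate of $u$ is symmetric and bounded by $1$. Integrating out the coordinates in chronological order gives $\mathbb Ee^{\langle g,u\rangle}\le e^{|g|^2/2}$ for every $g\in\mathbb R^m$. Equivalently,

$$\mathbb Ee^{\Phi_g}\le1,\qquad\Phi_g=\tfrac12\big(|u|^2-|u-g|^2\big).\tag{6}$$

We use the Donsker–Varadhan inequality $\mathbb E_Q\Phi\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^\Phi$.

*Part (i).* The statement is trivial for $\nu>1$. Put $\ell=\log(1/\sigma)$. We first show that the mutual information satisfies

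$$I(u;z_0,\dots,z_k)\le Cn\ell.\tag{7}$$

The sites are independent, so consider one site, with past observations $z$. Write $2^k\vartheta=\phi+2\pi b$, where $\phi\in[0,2\pi)$ and the integer $b$ are independent. The future depends only on $\phi$, and the value at time $j\le k$ is $\cos(2^{j-k}(\phi+2\pi b))$.

Let $\bar\phi$ be $\phi$ rounded down to a multiple of $\sigma$. Comparing with the Gaussian law of the data at $\bar\phi$ gives

$$I(\phi;z)\le H(\bar\phi)+I(\phi;z\mid b,\bar\phi)\le\log\lceil2\pi/\sigma\rceil+\frac1{2\sigma^2}\sum_{j\ge0}4^{-j}\sigma^2,$$

where $H(\cdot)$ is Shannon entropy. This proves (7).

Condition on $X_0$, the seed, and $z_0,\dots,z_k$. Let $\mathcal G$ consist of the origin and the net of Lemma D.1 for the centered ball with $R=2\sqrt m$ and $\rho=\nu\sqrt m$. Then $\log|\mathcal G|\le\nu m\log(4880\cdot2^T/\nu^3)$, and

$$\min_{g\in\mathcal G}|u-g|^2\le|u-\hat u|^2+6\nu m .$$

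Indeed, if $|\hat u|>R$ we take $g=0$, and otherwise we take a net point within $\rho$ of $\hat u$.

Apply the Donsker–Varadhan inequality to $\max_{g\in\mathcal G}\Phi_g$, with $Q$ the conditional law of $u$ and $P$ its unconditional law. By (6), the exponential moment is at most $|\mathcal G|$. Averaging and using (7) gives

$$\frac1m\mathbb E|u-\hat u|^2\ge\frac12-6\nu-\frac{C\ell}T-2\nu\log\frac{4880\cdot2^T}{\nu^3}.$$

With $T=\lceil\sqrt{\ell/\nu}\,\rceil$, the right side is at least $\frac12-C\sqrt{\nu\ell}$. Averaging over consecutive blocks proves (i).

*Part (ii).* Apply Theorem 3.2 with $\theta=\sigma$ and with $\hat x_k$ equal to $z_k$ clipped to $[-1,1]^n$. Lemma 3.1 gives $\tau\le1+32n/N^2$. The logistic map is $4$-Lipschitz on $[-1,1]$, so for $k\ge\tau$,

$$\mathrm{MSE}_k\le4\cdot256^\tau\sigma^2\le C\sigma^{2-C/\chi}.$$

*Part (iii).* Now let $u$ and $\hat u$ cover times $0,\dots,T-1$. Each reading is the output of a $\kappa$-dimensional Gaussian channel whose input has squared norm at most $n$. The chain rule gives

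$$I(u;\hat u)\le\frac{T\kappa}2\log\Big(1+\frac n{\kappa\sigma^2}\Big).$$

Apply the Donsker–Varadhan inequality to $\Phi_{\hat u}$, comparing the joint law of $(u,\hat u)$ with the product of its marginals. By (6), $\mathbb E\Phi_{\hat u}\le I(u;\hat u)$. Multiplying by $2/(nT)$ proves (iii). ∎
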